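# Learning from Noisy Data in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning of Gaussian-kernel predictors when instances are observed only through Gaussian noise of known covariance. Existing guarantees need at least two noisy copies per instance, and grow exponentially with the trace of the covariance. We determine how many rounds are needed to reach average regret $\varepsilon$, up to a universal constant in the exponent, for every dimension, covariance, kernel width and number of copies. Let $A$ be the covariance of the averaged copies, in units of the kernel width. Against an oblivious adversary, the logarithm of the number of rounds is of order $(1+\|A\|)\log(1/\varepsilon)+(\|A\|_F\log(1/\varepsilon))^{2/3}$. An adaptive adversary adds the term $\log(1+\operatorname{tr}A)$. Both bounds are attained by efficient algorithms, even with a single copy. In particular, when the kernel width and the noise per coordinate are constant, the cost of dimension $d$ is $\exp(\Theta(d^{1/3}))$.

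## 1 Introduction

Measurement error and deliberate privacy noise usually affect every feature of an example. With many features, the total perturbation can be far larger than the distances between the clean instances. This looks fatal for kernel methods, which work by comparing such distances.

Cesa-Bianchi, Shalev-Shwartz and Shamir [3, 4, 5] formulated online learning from noisy instances, with the loss measured on the clean ones. For unknown noise, they learn kernel predictors from a random number of noisy copies of each instance [4]. In [3] they ask whether a fixed number of copies is enough when the noise is known. For noise $\mathcal N(0,\Sigma)$ and the kernel $\exp(-\|x-x'\|^2/s^2)$, they obtain from two copies a regret of order
$$\det(I-2\Sigma/s^2)^{-1}\,\sqrt T/\sin^2\beta .$$
This requires $2\|\Sigma\|<s^2$. It also requires an angle of at least $\beta$ between the positive and negative parts of the comparator. The leading factor is at least $\exp(2\operatorname{tr}\Sigma/s^2)$, and the bound in [4] has a similar factor. With unit noise per feature, the guarantee is therefore polynomial in $d$ only when $s^2$ is nearly linear in $d$.

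We ask what the noise really costs. Suppose the learner receives $m$ copies of each instance. Write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and define
$$A=\frac{\Sigma}{ms^2},\qquad L=\log\frac1\varepsilon,\qquad \Lambda(A,\varepsilon)=(1+\|A\|)L+(\|A\|_FL)^{2/3}. \tag{1}$$
We work with the squared loss and treat three settings.

1. **Wide kernels.** If $\|A\|\le 1/32$, one copy gives regret $O(e^{O(\|A\|_F^2)}T^{3/5})$ against an oblivious adversary. Neither the dimension nor the trace appears. The exponent $3/5$ is optimal among such bounds.
2. **Arbitrary width and covariance.** For every $A$, reaching average regret $\varepsilon$ against an oblivious adversary takes $\exp(\Theta(\Lambda))$ rounds. This is our main result.
3. **Adaptive adversary.** Here the number of rounds is $\exp(\Theta(\Lambda+\log(1+\operatorname{tr}A)))$. The trace matters, but only polynomially.

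No result assumes an angle condition or bounded instances. For $\Sigma=I$, fixed $m$ and fixed small $\varepsilon$, the numbers of rounds compare as follows.

| Kernel width $s^2$ | Upper bound of [3] | Oblivious adversary | Adaptive adversary |
|---|---|---|---|
| $d$ | $O(1)$ | $\Theta(1)$ | $\Theta(1)$ |
| $\sqrt d$ | $e^{\Theta(\sqrt d)}$ | $\Theta(1)$ | $d^{\Theta(1)}$ |
| constant $>2$ | $e^{\Theta(d)}$ | $e^{\Theta(d^{1/3})}$ | $e^{\Theta(d^{1/3})}$ |
| constant $\le 2$ | none | $e^{\Theta(d^{1/3})}$ | $e^{\Theta(d^{1/3})}$ |

Our characterization determines the number of rounds up to a fixed power. When $\operatorname{tr}A=O(1)$ and the assumptions of [3] hold, the $\sqrt T$ bound given there has the better dependence on $T$.

Regression with errors in the variables is classical in fixed dimension [10]. In high dimension, El Karoui [9] showed that the Frobenius and spectral norms of the noise covariance control the perturbation of a kernel Gram matrix. That work does not address regret. The quantity $d^{1/3}\log^{2/3}(1/\varepsilon)$, a special case of the last term in (1), was found by Polyanskiy, Suresh and Wu [14] and by De, O'Donnell and Servedio [6] for noisy population recovery. There one estimates point probabilities on the hypercube from i.i.d. samples with flipped bits.

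## 2 Framework and Notation

Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of the Gaussian kernel of width $s^2$ on $\mathbb R^d$. In round $t$ the learner chooses a function $f_t:\mathbb R^d\to\mathbb R$, which need not lie in $\mathcal H$. The adversary chooses $(x_t,y_t)\in\mathbb R^d\times[-1,1]$. The learner observes $m$ independent copies of $\tilde x_t=x_t+n_t$, where $n_t\sim\mathcal N(0,\Sigma)$, and one noisy label $\tilde y_t$. Given the past and $(x_t,y_t)$, the label $\tilde y_t$ is independent of the instance noise, has mean $y_t$, and has second moment at most $2$. The learner knows $\Sigma$ and the horizon $T$. Its regret is
$$\mathrm{Reg}_T=\mathbb E\left[\sum_{t=1}^T(f_t(x_t)-y_t)^2-\inf_{\|f\|_{\mathcal H}\le1}\sum_{t=1}^T(f(x_t)-y_t)^2\right].$$
Upper bounds for other label ranges and comparator norms follow by rescaling.

An *oblivious* adversary fixes the examples and the laws of the label noise in advance. An *adaptive* adversary sees $f_t$ and all past observations before playing round $t$. Both may randomize. Let $N_{\rm obl}(\varepsilon)$ be the least $T$ for which some learner guarantees $\mathrm{Reg}_T\le\varepsilon T$ against all oblivious adversaries. Define $N_{\rm ad}(\varepsilon)$ in the same way for adaptive adversaries.

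The deviations of the $m$ copies from their average are independent of that average, and their law does not depend on $x_t$. The learner therefore loses nothing by keeping only the average. After rescaling and rotating, **we assume from now on that $m=s=1$ and that the noise is $\mathcal N(0,A)$, with $A=\operatorname{diag}(a_1,\dots,a_d)$.**

We evaluate kernels at complex points. The symbol $v\cdot v'$ denotes the bilinear extension of a real inner product, with no conjugation. For $u\ge0$ and $z,z'\in\mathbb C^d$, let
$$k_u(z,z')=e^{-u(z-z')\cdot(z-z')},\qquad \Psi_u(z)=\bigotimes_{j=1}^d\left(e^{-uz_j^2}\frac{(\sqrt{2u}\,z_j)^r}{\sqrt{r!}}\right)_{r\ge0}.$$
Then $\Psi_u(z)\cdot\Psi_u(z')=k_u(z,z')$ and $\overline{\Psi_u(z)}=\Psi_u(\bar z)$. The kernel of $\mathcal H$ is $k_1$.

For a probability measure $\nu$ on $[0,u_0]$, the kernel $k_\nu=\int k_u\,d\nu(u)$ has feature map $\Psi=(\Psi_u)_u$, with values in $L^2(\nu;\ell^2)$. For real $x$, the vector $\Psi(x)$ is real and has norm one.

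For a random vector $X$ in a complex Hilbert space, let $S(X)=\mathbb E[XX^*]$. For operators, $\|\cdot\|_F$ is the Hilbert–Schmidt norm. If $X'$ is an independent copy of $X$ and $P$ is an orthogonal projection, then
$$\|S(X)\|_F^2=\mathbb E|X\cdot\overline{X'}|^2,\qquad \mathbb E\|PX\|^2\le \operatorname{rank}(P)\,\|S(X)\|_F. \tag{2}$$

## 3 Overview of Techniques

Like [3], we build on online gradient descent [18]. Let $v_1=0$ and $v_{t+1}=v_t-\eta\nabla_t$, possibly followed by projection onto a ball containing $w^*$. Then
$$\sum_t\nabla_t\cdot(v_t-w^*)\le\frac{\|w^*\|^2}{2\eta}+\frac\eta2\sum_t\|\nabla_t\|^2. \tag{3}$$

### 3.1 "Unprojected" Online Gradient Descent

Following Stefanski [17], we cancel the noise by adding imaginary noise with the same covariance. If $z=\tilde x+\mathrm i\xi$ with $\xi\sim\mathcal N(0,A)$, then $\Psi(z)$ and $\Psi(z)\otimes\Psi(z)$ are unbiased for their clean values. This gives unbiased gradients from one copy. Inserting them into (3) gives another bound exponential in the trace, because
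$$\operatorname{tr}S(\Psi_1(z))=\det(I-8A)^{-1/2}.$$
However, this variance is spread over very many directions:
$$\|S(\Psi_1(z))\|_F=\det(I-64A^2)^{-1/4}.$$

We therefore never project, and we let the norm of the iterate become huge. The update is affine, so the *mean* iterate performs gradient descent on the clean data. We apply (3) only to the mean, as in [2]. Splitting least-mean-squares iterates into mean and covariance is standard for i.i.d. data (see, e.g., [8]). The new step is to use the Hilbert–Schmidt norm of the covariance as a potential along an arbitrary sequence of examples.

### 3.2 Trading Width for Norm

Narrow kernels are reduced to wide ones. Matching pursuit [12] approximates any comparator, uniformly on $\mathbb R^d$, by a short sum of Gaussian bumps. A narrow bump is a high power of a wide bump, and a high power is close to a polynomial of much lower degree [13, 15]. We can thus pass to a mixture of kernels $k_u$ with $u\le u_0$, at the price of a comparator of norm $e^{O(L/u_0)}$. The noise then costs $e^{O(u_0^2\|A\|_F^2)}$. Balancing the two costs gives (1).

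### 3.3 "Compressed" Online Gradient Descent

An adaptive adversary can find the points at which a predictor of huge norm behaves badly. Against it, we keep the predictor in a learned subspace of polynomial dimension, where (2) controls the variance. The subspace is built one block of coordinates at a time. Recursive projections of this kind are used for moment tensors in [11, 7] and for quantum states in [1]. Our data have no fixed distribution, so we let the subspaces grow over time. The parts of the gradients that are missed at different times are then nearly orthogonal.

## 4 Setting 1: Wide Kernels

Fix a probability measure $\nu$ on $[0,u_0]$, and assume that
$$32u_0\|A\|\le1,\qquad\text{with}\quad V:=\exp\left(86u_0^2\|A\|_F^2\right). \tag{4}$$
The Gaussian kernel itself is the case where $\nu$ is the point mass at $u_0=1$. All proofs not given in the text appear in the appendices.

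**Lemma 1** *Assume (4). Let $z=x+n+\mathrm i\xi$, where $x\in\mathbb R^d$ and $n,\xi\sim\mathcal N(0,A)$ are independent. Then:*

- *$\mathbb E\|\Psi(z)\|^4\le\prod_j(1-16u_0a_j)^{-1/2}$;*
- *$\mathbb E\Psi(z)=\Psi(x)$ and $\mathbb E[\Psi(z)\otimes\Psi(z)]=\Psi(x)\otimes\Psi(x)$;*
- *$\|S(\Psi(z))\|_F\le V$ and $\|S(\Psi(z)\otimes\Psi(z))\|_F\le V$.*

> **Algorithm 1** Kernel regression from one noisy copy
>
> PARAMETERS: $\nu,\eta$.
>
> For $t=1,\dots,T$:
> 1. Predict with $f_t(x)=\operatorname{Re}\sum_{j<t}\alpha_jk_\nu(z_j,x)$.
> 2. Receive $(\tilde x_t,\tilde y_t)$. Draw $\xi_t\sim\mathcal N(0,A)$ and set $z_t=\tilde x_t+\mathrm i\xi_t$.
> 3. Set $\alpha_t=\eta\big(\tilde y_t-\sum_{j<t}\alpha_jk_\nu(z_j,z_t)\big)$.
> 4. Multiply $\alpha_1,\dots,\alpha_{t-1}$ by $1-1/T$.

**Theorem 1** *Assume (4), and let $T\ge\max\{4,V\}$ and $\eta=\frac12V^{-2/5}T^{-3/5}$. For every fixed sequence of examples and every real vector $w^*$, Algorithm 1 satisfies*
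$$\mathbb E\sum_{t=1}^T(f_t(x_t)-y_t)^2-\sum_{t=1}^T(w^*\cdot\Psi(x_t)-y_t)^2\le(4\|w^*\|^2+6)\,V^{2/5}T^{3/5}.$$

The dependence on $T$ cannot be improved without bringing in the dimension.

**Theorem 2** *Let $d=\lceil1024\,T^{2/5}\rceil$ and $A=d^{-1/2}I$, so that $\|A\|_F=1$ and $\|A\|\le1/32$. Every learner has $\mathrm{Reg}_T\ge T^{3/5}/8200$ against some oblivious adversary.*

## 5 Setting 2: Arbitrary Width and Covariance

We now drop all assumptions on $A$. The next lemma carries out the reduction of Subsection 3.2.

**Lemma 2** *Let $u_0,\delta\in(0,1]$. Set $W=\lceil2u_0^{-2}\log(2/\delta^2)\rceil$ and $D=\lfloor u_0W\rfloor$, and let $\nu$ be uniform on $\{0,1/W,\dots,D/W\}$. For every $f$ with $\|f\|_{\mathcal H}\le1$ there is a real vector $w^*$ such that*
$$\|w^*\|\le5^D/\delta,\qquad\sup_{x\in\mathbb R^d}|f(x)-w^*\cdot\Psi(x)|\le2\delta.$$

We use this measure $\nu$ with
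$$\delta=\varepsilon/50,\qquad u_0=\min\left\{1,\ \frac1{32\|A\|},\ \left(\frac{L}{\|A\|_F^2}\right)^{1/3}\right\}. \tag{5}$$

**Theorem 3** *There are universal constants $c,C>0$ such that, for every $d$, every covariance $A$ and every $\varepsilon\in(0,10^{-4}]$,*
$$c\,\Lambda(A,\varepsilon)\le\log N_{\rm obl}(\varepsilon)\le C\,\Lambda(A,\varepsilon).$$
*For every $T\ge e^{C\Lambda}$, Algorithm 1 with the choice (5) has $\mathrm{Reg}_T\le\varepsilon T$ and uses $O(T^2)$ kernel evaluations. The lower bound holds even for i.i.d. examples with uncorrupted labels.*

In particular, for a family of problems indexed by $d$, the number of rounds is polynomial in $d$ and $1/\varepsilon$ if and only if
$$\|A\|=O(1)\qquad\text{and}\qquad\|A\|_F^2=O(\log d). \tag{6}$$
Sufficiency follows from $(\|A\|_FL)^{2/3}\le\|A\|_F^2+L$. Necessity follows by taking $\varepsilon=10^{-4}/d$. For constant kernel width and $\Sigma=I$, polynomial learning thus needs exactly $\Theta(\sqrt{d/\log d})$ copies per instance.

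### 5.1 Extension to General Radial Kernels

By Schoenberg's theorem [16], the continuous normalized radial kernels that are valid in every dimension are the mixtures $g=\int k_u\,d\mu(u)$, where $\mu$ is a probability measure on $[0,\infty)$. The guarantee in [3] concerns a truncation of $g$. Ours holds against the unit ball of $g$ itself.

**Corollary 1** *Let $\varepsilon\le10^{-4}$, and let $b>0$ satisfy $\mu((b,\infty))\le(\varepsilon/50)^2$. For $T\ge\exp(C\Lambda(bA,\varepsilon))$, Algorithm 1 with a suitable $\nu$ has regret at most $\varepsilon T$ with respect to the unit ball of the RKHS of $g$, against every oblivious adversary.*

## 6 Setting 3: Adaptive Adversary

Assume (4), and let $\nu$ be uniform on $J$ points. Cut the coordinates greedily into consecutive blocks, each satisfying $32u_0\sum_{j\in\text{block}}a_j\le1$. The union of two neighbouring blocks violates this inequality. Hence the number $p$ of blocks is at most $1+64u_0\operatorname{tr}A$.

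The following objects are kept separately for each $u$ in the support of $\nu$. Factor $\Psi_u=\phi_1\otimes\dots\otimes\phi_p$ along the blocks. Let $H_l$ be the real feature space of $\phi_l$, and put $\Phi_l=\phi_1\otimes\dots\otimes\phi_l$. The algorithm maintains real subspaces
$$U_0=\mathbb R,\qquad U_l\subseteq U_{l-1}\otimes H_l\quad(1\le l\le p).$$
Let $P_l$ be the projection onto $U_l$, and let $Q_l=P_{l-1}\otimes I$ be the projection onto $U_{l-1}\otimes H_l$. Finally, let $P$ act on each component $\Psi_u$ of $\Psi$ as the corresponding $P_p$.

> **Algorithm 2** Compressed kernel regression
>
> PARAMETERS: $\nu$, radius $B$, number of epochs $K$, epoch length $n$.
>
> INITIALIZE: $w=0$, and $U_l=\{0\}$ for all $u$ and all $l\ge1$.
>
> For each of the $K$ epochs (sums are over its rounds):
> 1. Predict with $x\mapsto w\cdot\Psi(x)$ for $n$ rounds, forming $z_t$ as in Algorithm 1.
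> 2. Set $\hat\nabla=\frac2n\sum_t\operatorname{Re}\big[(w\cdot\Psi(z_t)-\tilde y_t)P\Psi(z_t)\big]$.
> 3. For all $u,l$, form the symmetric operator $\hat G_l=\frac1n\sum_t\operatorname{Re}\big[Q_l\Phi_l(z_t)\otimes Q_l\Phi_l(z_t)\big]$.
> 4. Replace $w$ by the projection of $w-\hat\nabla/(5\sqrt K)$ onto the ball of radius $B$.
> 5. For all $u,l$, enlarge $U_l$ by eigenvectors of $\hat G_l$ for its $K^2$ largest positive eigenvalues (all of them, if there are fewer).

The range of $\hat G_l$ lies in that of $Q_l$, so step 5 preserves the inclusions between the subspaces.

**Lemma 3** *Let $B\ge1$, $n\ge24JVK^{10}$ and $T=Kn$. Against any adaptive adversary, the expected regret of Algorithm 2 with respect to the best $w^*$ in hindsight with $\|w^*\|\le B$ is at most $19B^2p\sqrt{J/K}\;T$. The algorithm uses polynomially many (in $d$ and $T$) kernel evaluations, arithmetic operations and eigendecompositions of matrices of polynomial size.*

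**Theorem 4** *There are universal constants $c,C>0$ such that, for every $d$, every covariance $A$ and every $\varepsilon\in(0,10^{-4}]$,*
$$c\,\big(\Lambda+\log(1+\operatorname{tr}A)\big)\le\log N_{\rm ad}(\varepsilon)\le C\,\big(\Lambda+\log(1+\operatorname{tr}A)\big).$$
*Algorithm 2 attains the upper bound.*

Since $\operatorname{tr}A\le d\|A\|$, criterion (6) also characterizes polynomial learning against adaptive adversaries.

## A Proof of Lemma 1

We have $\|\Psi(z)\|^2=k_\nu(z,\bar z)\le e^{4u_0\|\xi\|^2}$. A Gaussian integral gives the first claim.

Let $X$ be either $\Psi(z)$ or $\Psi(z)\otimes\Psi(z)$. Every bounded linear functional of $X$ is an entire function $F$ of $z$, and is integrable by the first claim. The vector $\zeta=n+\mathrm i\xi$ has the same law as $e^{\mathrm i\theta}\zeta$ for every real $\theta$. The average of $F(x+e^{\mathrm i\theta}\zeta)$ over $\theta\in[0,2\pi]$ is $F(x)$. Hence $\mathbb EF(z)=F(x)$, which is the second claim.

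For an independent copy $z'$, the product $X\cdot\overline{X'}$ equals $k_\nu(z,\bar z')$ or its square. In both cases it is an average of values $k_u(z,\bar z')$ with $u\le2u_0$. Since $z-\bar z'=(n-n')+\mathrm i(\xi+\xi')$,
$$\mathbb E|k_u(z,\bar z')|^2=\mathbb Ee^{-2u\|n-n'\|^2}\;\mathbb Ee^{2u\|\xi+\xi'\|^2}=\prod_j(1-64u^2a_j^2)^{-1/2}.$$
Here $64u^2a_j^2\le256u_0^2a_j^2\le1/4$. Using $-\log(1-r)\le4r/3$ on $[0,1/4]$, the product is at most $V^2$. Jensen's inequality and (2) give the third claim. ∎

## B Proof of Theorem 1

### B.1 An Auxiliary Lemma

**Lemma 4** *Let $z$ be as in Lemma 1. Let $w,z,\tilde y$ be independent, with $\mathbb E\|w\|^2<\infty$ and $\mathbb E\tilde y^2\le2$. Then $g=(\tilde y-w\cdot\Psi(z))\Psi(z)$ has finite second moment, and*
$$\|S(g)\|_F\le2V\big(2+\|S(w)\|_F\big).$$

**Proof** Finiteness follows from Lemma 1 and independence. Put $X=\Psi(z)$. In a real orthonormal basis, the $(a,b)$ entry of $S((w\cdot X)X)$ is
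$$\sum_{c,c'}\mathbb E\big[X_aX_c\overline{X_bX_{c'}}\big]\;\mathbb E\big[w_c\overline{w_{c'}}\big].$$
Apply Cauchy–Schwarz over $(c,c')$ and sum over $(a,b)$. This gives
$$\|S((w\cdot X)X)\|_F\le\|S(X\otimes X)\|_F\,\|S(w)\|_F\le V\|S(w)\|_F.$$
Also $\|S(\tilde yX)\|_F\le2V$. Finally, $S(g)\preceq2S(\tilde yX)+2S((w\cdot X)X)$, and the Hilbert–Schmidt norm is monotone on positive semidefinite operators. ∎

### B.2 Proof of Theorem 1

Write $\psi_t=\Psi(x_t)$. The algorithm predicts $\operatorname{Re}(w_t\cdot\psi_t)$, where $w_1=0$ and
$$w_{t+1}=(1-1/T)w_t+\eta g_t,\qquad g_t=(\tilde y_t-w_t\cdot\Psi(z_t))\Psi(z_t).$$
By Lemma 4 and induction, all these vectors have finite second moments. The assumptions on $T$ and $\eta$ give
$$\eta+1/T\le1/2,\qquad4\eta^2VT\le1,\qquad4\sqrt2\,V(\eta T)^{3/2}=1/\eta. \tag{7}$$

Let $\mathbb E_t$ denote expectation given the rounds before $t$. By Lemma 1, $\mathbb E_tg_t=(y_t-w_t\cdot\psi_t)\psi_t$. Define
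$$v_t=\mathbb Ew_t,\qquad C_t=S(w_t-v_t),\qquad \Gamma_t=(1-1/T)I-\eta\psi_t\psi_t^*.$$
Then $w_{t+1}=\Gamma_tw_t+\eta y_t\psi_t+\eta(g_t-\mathbb E_tg_t)$, and the last term is conditionally centered. Hence
$$v_{t+1}=\Gamma_tv_t+\eta y_t\psi_t,\qquad C_{t+1}=\Gamma_tC_t\Gamma_t+\eta^2M_t,$$
where $M_t=S(g_t-\mathbb E_tg_t)\preceq S(g_t)$. In particular, $v_t$ is real. With $q_t=\psi_t^*C_t\psi_t$, we have
$$\mathbb E(f_t(x_t)-y_t)^2\le(v_t\cdot\psi_t-y_t)^2+q_t. \tag{8}$$

*The covariance.* Let $c_t=\|C_t\|_F$, and set
$$Z=2+\frac1T\sum_{t=1}^T\|v_t\|^2,\qquad\beta=\eta^2\sum_{t=1}^T\|M_t\|_F.$$
Take an orthonormal basis whose first vector is $\psi_t$. In this basis $\Gamma_t$ is diagonal with entries in $[0,1]$, and its first entry is at most $1-\eta$. The first diagonal entry of $C_t$ is $q_t$. Therefore
$$c_{t+1}\le\sqrt{c_t^2-\eta q_t^2}+\eta^2\|M_t\|_F. \tag{9}$$
It follows that $c_t\le\beta$ for all $t$.

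Since $S(w_t)=v_tv_t^*+C_t$, Lemma 4 gives $\|M_t\|_F\le2V(2+\|v_t\|^2+c_t)$. Thus $\beta\le2\eta^2VT(Z+\beta)$, and by (7), $\beta\le4\eta^2VTZ$.

If $\beta=0$, then every $q_t$ vanishes. Otherwise the square root in (9) is at most $c_t-\eta q_t^2/(2\beta)$. Summing (9), with $c_1=0$ and $c_{T+1}\ge0$, yields $\sum_tq_t^2\le2\beta^2/\eta$. In both cases, Cauchy–Schwarz and (7) give
$$\sum_tq_t\le\beta\sqrt{2T/\eta}\le4\sqrt2\,V(\eta T)^{3/2}Z=Z/\eta. \tag{10}$$

*The mean.* Let $\lambda=1/(\eta T)$ and $F_t(v)=(v\cdot\psi_t-y_t)^2+\lambda\|v\|^2$. By (8) and (10), the expected total loss of the algorithm is at most $\sum_tF_t(v_t)+2/\eta$.

The recursion for the mean reads $v_{t+1}=v_t-\frac\eta2\nabla F_t(v_t)$. By Cauchy–Schwarz, $\|\nabla F_t\|^2\le4(1+\lambda)F_t$. Convexity and (3) now give
$$\sum_tF_t(v_t)-\sum_tF_t(w^*)\le\frac{\|w^*\|^2}\eta+\Big(\eta+\frac1T\Big)\sum_tF_t(v_t).$$
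Taking $w^*=0$ and using (7) shows that $\sum_tF_t(v_t)\le2T$. We substitute this into the right-hand side for general $w^*$. Since $\lambda T=1/\eta$, the left-hand side of the theorem is at most
$$\frac{2\|w^*\|^2+2}{\eta}+2\eta T+2\le(4\|w^*\|^2+6)V^{2/5}T^{3/5}.\qquad∎$$

## C Proof of Theorem 2

We use Assouad's method. Draw $\theta,b_1,\dots,b_T$ independently and uniformly from $\{\pm1\}^d$. Set $x_t=b_t/\sqrt d$, and let $\tilde y_t=y_t\in\{\pm1\}$ have conditional mean $\theta\cdot b_t/(2d)$. This mean equals $f_\theta(x_t)$, where
$$f_\theta(x)=\frac{e}{2\sqrt d}\,e^{-\|x\|^2}\,\theta\cdot x.$$
The functions $\sqrt2\,x_je^{-\|x\|^2}$ are coordinates of $\Psi_1$. Hence $\|f_\theta\|_{\mathcal H}\le e/(2\sqrt2)<1$.

Let $\hat f_t(j)=\mathbb E_b[b_jf_t(b/\sqrt d)]$, with $b$ uniform on the cube. By Bessel's inequality, the expected excess loss of $f_t$ over $f_\theta$ is at least
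$$\sum_{j=1}^d\mathbb E\big(\hat f_t(j)-\theta_j/(2d)\big)^2. \tag{11}$$

Consider a single round. The law of $\tilde x$ does not depend on $\theta$. Since the noise variance is $d^{-1/2}$, we have $\mathbb E[b_j\mid\tilde x]=\tanh\tilde x_j$, and $\mathbb E\tanh^2\tilde x_j\le\mathbb E\tilde x_j^2\le2d^{-1/2}$. The conditional mean of $y$ given $\tilde x$ lies in $[-1/2,1/2]$, and flipping $\theta_j$ changes it by $|\tanh\tilde x_j|/d$.

Bound the Kullback–Leibler divergence by the $\chi^2$ divergence. The flip then contributes at most $\frac43\cdot2d^{-5/2}$ per round. Over $T$ rounds this is less than $2^{-23}$. By Pinsker's inequality, the two laws of the observations are within total variation $1/2$. Each term of (11) is therefore at least $\frac12\cdot\frac1{4d^2}$. Summing gives $\mathrm{Reg}_T\ge T/(8d)\ge T^{3/5}/8200$. ∎

## D Proof of Lemma 2

Start with the residual $r=f$. While some point $c_i$ has $|r(c_i)|>\delta$, put $\alpha_i=r(c_i)$ and subtract $\alpha_ik_1(c_i,\cdot)$ from $r$. Each step lowers $\|r\|_{\mathcal H}^2$ by $\alpha_i^2>\delta|\alpha_i|>\delta^2$. The process therefore stops, with
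$$\sup_x\Big|f(x)-\sum_i\alpha_ik_1(c_i,x)\Big|\le\delta,\qquad\sum_i|\alpha_i|\le1/\delta. \tag{12}$$

We next recall the approximation of monomials from [13, 15]. Let $\mathcal T_j$ be the $j$th Chebyshev polynomial, and let $Y$ be a sum of $W$ independent random signs. The identity $\cos^W\theta=\mathbb E\cos(Y\theta)$ says that $q^W=\mathbb E\,\mathcal T_{|Y|}(q)$ on $[-1,1]$. Define
$$\sum_{j=0}^D\beta_jq^j=\mathbb E\big[\mathcal T_{|Y|}(q)\,\mathbf 1\{|Y|\le u_0W\}\big].$$
By Hoeffding's inequality, this polynomial is within $2e^{-u_0^2W/2}\le\delta^2$ of $q^W$ on $[-1,1]$. The recursion $\mathcal T_{j+1}=2q\mathcal T_j-\mathcal T_{j-1}$ shows that $\sum_j|\beta_j|\le3^D$.

Taking $q=k_{1/W}(c_i,x)$, we find that
$$h(x)=\sum_{j=0}^D\beta_j\sum_i\alpha_ik_{j/W}(c_i,x)$$
is within $\delta+\delta^2/\delta=2\delta$ of $f$ everywhere. We have $h=w^*\cdot\Psi$, where the component of $w^*$ at $u=j/W$ is $(D+1)\beta_j\sum_i\alpha_i\Psi_u(c_i)$. Finally,
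$$\|w^*\|^2\le(D+1)\,9^D/\delta^2\le25^D/\delta^2.\qquad∎$$

## E Proof of Theorem 3 and Corollary 1

Throughout this appendix, $\kappa=\|A\|_F$.

### E.1 The Upper Bounds

The choice (5) satisfies (4). It also gives $L/u_0\le32\Lambda$ and $u_0^2\kappa^2\le(\kappa L)^{2/3}$. In Lemma 2 we have $D\le1+2\log(2/\delta^2)/u_0$. With $B=5^D/\delta$, it follows that
$$D=O(\Lambda),\qquad\log B=O(\Lambda),\qquad\log V=O(\Lambda). \tag{13}$$

A comparator in the unit ball satisfies $|f(x)-y|\le2$. Changing it by at most $3\delta$ therefore raises each loss by at most $21\delta\le\varepsilon/2$. Lemma 2 and Theorem 1 give
$$\mathrm{Reg}_T/T\le\varepsilon/2+10B^2(V/T)^{2/5}.$$
This is at most $\varepsilon$ when $T\ge V(20B^2/\varepsilon)^{5/2}=e^{O(\Lambda)}$.

For Corollary 1, choose $u_0$ by (5) with $bA$ in place of $A$. Let $\mu'$ be the law of $\min\{u,b\}$ for $u\sim\mu$. Define
$$g_j=\int k_{ju/W}\,d\mu'(u),\qquad k_\nu=\frac1{D+1}\sum_{j=0}^Dg_j.$$
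This $\nu$ is supported on $[0,bu_0]$, so (4) holds with $bu_0$ in place of $u_0$.

The argument for (12) applies to any kernel with unit diagonal, and in particular to $g$. Replacing $\mu$ by $\mu'$ changes $g$ by at most $\delta^2$. Applying the polynomial of Appendix D to $q=k_{u/W}$ and integrating, we get $|g-\sum_j\beta_jg_j|\le2\delta^2$. Each comparator is thus within $3\delta$ of $\sum_j\beta_j\sum_i\alpha_ig_j(c_i,\cdot)$. As before, this function has norm at most $5^D/\delta$ in the RKHS of $k_\nu$. The calculation above now applies with $\Lambda(bA,\varepsilon)$. ∎

### E.2 Auxiliary Lemmas for the Lower Bound

We use Le Cam's two-point method, as in [14]. For a signed measure $\Delta$, let $\|\Delta\|_1$ be the total mass of $|\Delta|$. Call $\Delta$ *admissible* if
$$\|\Delta\|_1\le1\qquad\text{and}\qquad\gamma:=\int e^{-\|x\|^2}d\Delta(x)\ge\sqrt{2\varepsilon}.$$
Recall that $\varepsilon\le10^{-4}$, so $L>9$.

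**Lemma 5** *If $\Delta$ is admissible and $\|\Delta*\mathcal N(0,A)\|_1\le\zeta$, then $N_{\rm obl}(\varepsilon)\ge\varepsilon/(2\zeta)$.*

**Proof** Let $\Delta=\Delta^+-\Delta^-$ be the Jordan decomposition. The adversary draws a sign $\sigma$ and then plays i.i.d. examples with uncorrupted labels. Their law puts $\Delta^+$ on the label $\sigma$, puts $\Delta^-$ on the label $-\sigma$, and puts any remaining mass on $(x,y)=(0,0)$. The comparator $\sigma\gamma k_1(0,\cdot)$ has norm at most one. Its expected loss is at most $\mathbb Ey^2-2\gamma^2+\gamma^2\le\mathbb Ey^2-2\varepsilon$.

For the two signs, the laws of one observation are within $L^1$ distance $2\zeta$. The laws of all observations are therefore within $2T\zeta$. Clipping $f_t$ to $[-1,1]$ only lowers its loss, and after clipping $|\int f_t\,d\Delta|\le1$. The expected loss in round $t$, averaged over $\sigma$, is thus at least
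$$\mathbb Ey^2-\big(\mathbb E_{\sigma=1}-\mathbb E_{\sigma=-1}\big)\int f_t\,d\Delta\ \ge\ \mathbb Ey^2-2T\zeta.$$
So $\mathrm{Reg}_T\le\varepsilon T$ forces $2T\zeta\ge\varepsilon$. ∎

The spectral term comes from an oscillating measure on a line, the usual construction in deconvolution.

**Lemma 6** *Some admissible $\Delta$ has $\|\Delta*\mathcal N(0,A)\|_1\le e^{-\|A\|L/18}$.*

**Proof** Let $a=\|A\|$ and $\omega=\sqrt L-1$. Let $F=h^2$, where
$$h(t)=(2\pi)^{-1/2}\int_{-1/2}^{1/2}e^{\mathrm i\xi t}\,d\xi.$$
This is the Fejér density, whose characteristic function is $(1-|\xi|)_+$. Place $\Delta=\cos(\omega t)F(t)\,dt$ on a coordinate axis with noise variance $a$. With $\xi\sim\mathcal N(0,2)$,
$$\gamma=\mathbb E(1-|\xi-\omega|)_+\ge(4\pi)^{-1/2}e^{-(\omega+1)^2/4}=(4\pi)^{-1/2}\varepsilon^{1/4}\ge\sqrt{2\varepsilon}.$$

If $a=0$, there is nothing more to prove. Otherwise, let $\varphi$ be the density of $\mathcal N(0,a)$. The other coordinates factor out, so it suffices to bound the $L^1$ norm of
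$$x\mapsto\int e^{\mathrm i\omega t}F(t)\varphi(x-t)\,dt.$$
Shift the contour from $t$ to $t+\mathrm i\theta$, where $\theta>0$. Plancherel's theorem gives $\int|F(t+\mathrm i\theta)|\,dt\le e^\theta$. Also $|\varphi(x-t-\mathrm i\theta)|=e^{\theta^2/(2a)}\varphi(x-t)$. The norm is therefore at most $\exp(-(\omega-1)\theta+\theta^2/(2a))$. Take $\theta=a(\omega-1)$, and use $\omega-1\ge\sqrt L/3$. ∎

The Frobenius term comes from a measure that oscillates radially, with its spread in each direction matched to the noise.

**Lemma 7** *Let $G=(\kappa L)^{2/3}$, and suppose that $G\ge60(1+\|A\|)L$. Then some admissible $\Delta$ has $\|\Delta*\mathcal N(0,A)\|_1\le e^{-G/120}$.*

**Proof** Put $b_j=a_j^2/\kappa^2$. Then $\sum_jb_j=1$. Since $\kappa^2=G^3/L^2$, we also have $b_j\le(\|A\|L)^2/G^3\le1/G$. Set
$$D=\lfloor G/60\rfloor\ge L/2,\qquad R=144D^2/L,\qquad\rho=\sqrt{L/R}=\frac L{12D}\le\frac16.$$

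Let $\tau_0,\dots,\tau_D$ be the extremal points of $\mathcal T_D$, mapped affinely from $[-1,1]$ to $[L,R]$. Lagrange interpolation gives numbers $\lambda_i$ such that $Q(0)=\sum_i\lambda_iQ(\tau_i)$ for every polynomial $Q$ of degree at most $D$. The signs of the $\lambda_i$ alternate, because $0$ lies outside $[L,R]$. Applying the identity to the rescaled $\mathcal T_D$ therefore gives
$$M:=\sum_i|\lambda_i|=\mathcal T_D\Big(\frac{R+L}{R-L}\Big)\le\Big(\frac{1+\rho}{1-\rho}\Big)^D\le e^{3\rho D}=\varepsilon^{-1/4}.$$

Let $\pi$ be the signed measure with mass $1/(1+M)$ at $0$ and mass $-\lambda_i/(1+M)$ at $\tau_i$. It is supported on $[0,R]$ and has $\|\pi\|_1=1$. Its moments of orders $0,\dots,D$ vanish. Define
$$\Delta=\int\mathcal N(0,\tau A^2/\kappa^2)\,d\pi(\tau).$$

*Admissibility.* The integral of $e^{-\|x\|^2}$ against the component with parameter $\tau$ is $\prod_j(1+2\tau b_j)^{-1/2}$. This equals $1$ at $\tau=0$ and decreases in $\tau$. At $\tau=L$ it is at most $e^{-L/2}$, since $2Lb_j\le1$ and $\log(1+r)\ge r/2$ on $[0,1]$. Hence
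$$\gamma\ge\frac{1-M\varepsilon^{1/2}}{1+M}\ge\frac{\varepsilon^{1/4}}2\ge\sqrt{2\varepsilon}.$$

*The effect of the noise.* Coordinates with $a_j=0$ vanish identically and can be ignored. Let $r_\tau$ be the density of $\mathcal N(0,A+\tau A^2/\kappa^2)$ with respect to $\mathcal N(0,A)$. For $\tau,\tau'\in[0,R]$,
$$\frac{\tau\tau'}{\kappa^2}\le\frac{R^2}{\kappa^2}=\frac{144^2D^4}{G^3}\le\frac{144^2}{60^3}\,D\le\frac D{e^2}.$$
Since $Db_j\le1/60$, a Gaussian integral in each coordinate gives
$$\mathbb E_{\mathcal N(0,A)}[r_\tau r_{\tau'}]=\chi(\tau\tau'/\kappa^2),\qquad\text{where}\quad\chi(v)=\prod_j(1-vb_j)^{-1/2}.$$
Write $\chi(v)=\sum_{i\ge0}\chi_iv^i$. The coefficients are nonnegative, and $\chi(D)\le e^D$. By Cauchy–Schwarz and the vanishing moments,
$$\begin{aligned}
\|\Delta*\mathcal N(0,A)\|_1^2&\le\mathbb E_{\mathcal N(0,A)}\Big(\int r_\tau\,d\pi\Big)^2=\sum_{i>D}\frac{\chi_i}{\kappa^{2i}}\Big(\int\tau^i\,d\pi\Big)^2\\
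&\le\sum_{i>D}\chi_i\,(D/e^2)^i\le e^{-2(D+1)}\chi(D)\le e^{-G/60}.\qquad∎
\end{aligned}$$

### E.3 The Lower Bound

Write $N=N_{\rm obl}(\varepsilon)$. Suppose the adversary draws a sign $\sigma$ and repeats the example $(0,\sigma)$. The best comparator has no loss, while the learner loses at least $1$ in expectation in the first round. Hence $\log N\ge L$.

It follows that, in Lemma 5,
$$\log(1/\zeta)\le\log N+L+\log2\le3\log N.$$
Lemma 6 now gives $\|A\|L\le54\log N$. By Lemma 7, either $(\kappa L)^{2/3}<60(1+\|A\|)L$ or $(\kappa L)^{2/3}\le360\log N$. In both cases $\Lambda=O(\log N)$. ∎

## F Proof of Lemma 3 and Theorem 4

### F.1 An Auxiliary Lemma

A superscript $e$ marks the projections in force during epoch $e$. We write $t\in e$ for the rounds of that epoch.

**Lemma 8** *Under the assumptions of Lemma 3, for each $u$ in the support of $\nu$,*
$$\mathbb E\sup_{c\in[-1,1]^T}\Big\|\sum_{e=1}^K(I-P_p^e)\mu_e\Big\|\le3p\sqrt K,\qquad\text{where}\quad\mu_e=\frac1n\sum_{t\in e}c_t\Psi_u(x_t).$$

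**Proof** Fix $e$ and $l$. Define
$$G=\frac1n\sum_{t\in e}Q_l^e\Phi_l(x_t)\otimes Q_l^e\Phi_l(x_t),\qquad \delta_{e,l}=\|\hat G_l-G\|_F.$$
The projections are fixed during the epoch. By Lemma 1, the summands of $\hat G_l-G$ are therefore martingale differences.

To bound their second moments, condition on the past and on $x_t$. The blocks of $z_t$ are then independent, and $\dim U_{l-1}\le K^3$. By (2) and Lemma 1, applied to the first $l-1$ blocks,
$$\mathbb E\|P_{l-1}^e\Phi_{l-1}(z_t)\|^4\le K^6V.$$
Lemma 1, applied to block $l$, gives $\mathbb E\|\phi_l(z_t)\|^4\le(1-1/2)^{-1/2}\le2$. Hence
$$\mathbb E\,\delta_{e,l}^2\le2K^6V/n\le K^{-4}. \tag{14}$$

The operator $G$ is positive semidefinite with trace at most $1$. Its $(K^2+1)$st largest eigenvalue is thus at most $K^{-2}$. Let $v$ be a unit vector orthogonal to the eigenvectors added in step 5. Weyl's inequality gives $v\cdot\hat G_lv\le K^{-2}+\delta_{e,l}$, and so $v\cdot Gv\le K^{-2}+2\delta_{e,l}$. Consequently, the operator $G'=(I-P_l^{e+1})G(I-P_l^{e+1})$ satisfies
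$$\|G'\|_F^2\le\|G'\|\operatorname{tr}G'\le K^{-2}+2\delta_{e,l}.$$

Let $\rho_t=(Q_l^e-P_l^{e+1})\Phi_l(x_t)$. The range of $P_l^{e+1}$ lies in that of $Q_l^e$, so $G'=\frac1n\sum_{t\in e}\rho_t\otimes\rho_t$. The remaining tensor factors of $\Psi_u(x_t)$ are unit vectors. Thus, for every $c$,
$$\big\|\big((Q_l^e-P_l^{e+1})\otimes I\big)\mu_e\big\|^2\le\frac1{n^2}\sum_{t,t'\in e}|\rho_t\cdot\rho_{t'}|\le\|G'\|_F\le(K^{-2}+2\delta_{e,l})^{1/2}. \tag{15}$$

Telescoping over the blocks gives
$$I-P_p^e=\sum_{l=1}^p(P_l^{e+1}-P_l^e)\otimes I+\sum_{l=1}^p(Q_l^e-P_l^{e+1})\otimes I.$$
For fixed $l$, the projections $P_l^{e+1}-P_l^e$ have mutually orthogonal ranges, because $U_l$ only grows. Since $\|\mu_e\|\le1$, the first sum contributes at most $p\sqrt K$ to the norm in the lemma. By (14), (15) and Jensen's inequality, the second sum contributes at most $pK(3K^{-2})^{1/4}\le2p\sqrt K$ in expectation. ∎

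### F.2 Proof of Lemma 3

Let $w_e$ be the vector used in epoch $e$. The gradient of the average clean loss of that epoch is
$$\nabla_e=\frac2n\sum_{t\in e}(w_e\cdot\Psi(x_t)-y_t)\Psi(x_t).$$
Each weight $2(w_e\cdot\Psi(x_t)-y_t)$ has absolute value at most $4B$. The summands of $\hat\nabla_e-P^e\nabla_e$ are martingale differences, and $P^e$ has rank at most $JK^3$. Applying Lemma 4 conditionally, together with (2), gives
$$\mathbb E\|\hat\nabla_e-P^e\nabla_e\|^2\le\frac4n\cdot JK^3\cdot6VB^2\le\frac{B^2}K.$$
In particular, $\mathbb E\|\hat\nabla_e\|^2\le25B^2$.

By induction, $w_e$ lies in the range of $P^e$. For every $w^*$ with $\|w^*\|\le B$, we therefore have
$$\sum_e\nabla_e\cdot(w_e-w^*)=\sum_e\hat\nabla_e\cdot(w_e-w^*)+\sum_e(P^e\nabla_e-\hat\nabla_e)\cdot(w_e-w^*)-w^*\cdot\sum_e(I-P^e)\nabla_e.$$
We bound the expected supremum over $w^*$ of each term on the right.

- The first is at most $5B^2\sqrt K$, by (3).
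- The second is at most $2B^2\sqrt K$, by Cauchy–Schwarz.
- For the third, the norm in $L^2(\nu;\ell^2)$ is at most $J^{-1/2}$ times the sum of the norms of the $J$ components. Lemma 8 gives the bound $B\cdot4B\cdot\sqrt J\cdot3p\sqrt K$.

The total is at most $19B^2p\sqrt{JK}$. By convexity, the regret is at most $n$ times this quantity, as claimed.

For the running time, we store an orthonormal basis of each $U_l$. Every basis vector is a sum of at most $2T$ terms of the form $b\otimes\operatorname{Re}\phi_l(z_t)$ or $b\otimes\operatorname{Im}\phi_l(z_t)$. Here $b\in U_{l-1}$ is stored by its coordinates. Inner products between such terms are computed from the values $k_u(z_t,z_{t'})$ and $k_u(z_t,\bar z_{t'})$ on block $l$. The coordinates of $P_l\Phi_l(z)$ follow from the recursion
$$P_l\Phi_l(z)=P_l\big(P_{l-1}\Phi_{l-1}(z)\otimes\phi_l(z)\big).$$
Every step is thus linear algebra in dimension polynomial in $T$. ∎

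### F.3 Proof of Theorem 4

*Upper bound.* Use $\nu$ and $B$ from Appendix E.1, so that $J=D+1$. Take $K=\lceil J(76B^2p/\varepsilon)^2\rceil$. For $T\ge25JVK^{11}$, run Algorithm 2 with $n=\lfloor T/K\rfloor$, and predict $0$ in the fewer than $K$ remaining rounds.

The approximation in Lemma 2 is uniform in $x$, so it costs at most $\varepsilon T/2$ against any adversary. Lemma 3 contributes at most $\varepsilon T/4$. The remaining rounds contribute at most $K\le\varepsilon T/4$. By (13) and the bound on $p$,
$$\log(25JVK^{11})=O\big(\Lambda+\log(1+\operatorname{tr}A)\big).$$

*Lower bound.* Since $N_{\rm ad}\ge N_{\rm obl}$, by Theorem 3 it suffices to show that $N_{\rm ad}(\varepsilon)>\operatorname{tr}A$. Suppose that $T\le\operatorname{tr}A$.

The adversary secretly draws $\theta\sim\mathcal N(0,A)$. In each round it draws a fair bit $y_t=\tilde y_t\in\{0,1\}$. If $y_t=1$, it plays $x_t=\theta$. If $y_t=0$, it plays a fresh sample from the conditional law of $\theta$ given the past observations.

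Rounds with label $0$ are generated from past observations alone, so they give no further information about $\theta$. The conditional law of $\theta$ in round $t$ is therefore Gaussian with covariance $A/r_t$. Here $r_t\le T$ is one plus the number of earlier rounds with label $1$.

Given the past and $f_t$, the instance $x_t$ has the same law under both labels. The learner's expected loss is thus at least $1/4$ in every round. The comparator $k_1(\theta,\cdot)$ has no loss when $y_t=1$. When $y_t=0$, its conditional expected loss is
$$\mathbb Ee^{-2\|\theta-x_t\|^2}=\prod_j(1+8a_j/r_t)^{-1/2}\le(1+8\operatorname{tr}A/T)^{-1/2}\le1/3.$$
Hence $\mathrm{Reg}_T\ge(1/4-1/6)T>\varepsilon T$. ∎
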